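\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Frac}{Frac}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\dd}{\mathrm d}

\title{\LARGE \bf Hidden modes and the Lyapunov-Schmidt reduction\\ of singular terminal behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with negative conductances can have critical modes that vanish at every terminal. Kron reduction then breaks down and the terminal behavior need not be a manifold. We show that this behavior, including its dependence on parameters, still determines the Lyapunov-Schmidt reduction, for any corank, among models that are regular, finite, and controllable. Every other regular and finite model of the same behavior differs by a summand that does not depend on the terminal currents. These identities are exact for analytic models and hold to infinite order for smooth ones. Among regular and finite analytic potentials, controllability is also necessary for uniqueness of the reduced potential. Finally, if every edge lies on a path between two terminals, the three conditions hold at all operating points of almost every network on the graph, for any number of parameters.
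\end{abstract}

\section{Introduction}

The classical way to describe a resistive network at its terminals is to eliminate its internal nodes by Kron reduction, both in the linear~\cite{dorfler} and in the monotone nonlinear case~\cite{kron}. Negative differential conductances make the network equations singular at some operating points, where a second elimination, the Lyapunov-Schmidt reduction~\cite{GS}, describes the bifurcations. The main theorem of Franci, Besselink, and van der Schaft~\cite[Theorem~2]{FBS} connects the two. Its conclusion is that the full and the Kron-reduced equations have strongly equivalent Lyapunov-Schmidt reductions. It assumes that there is one critical mode and that the Laplacian block of the internal nodes is invertible.

Known results go part of the way towards removing these assumptions. Different eliminations of nonsingular variables give equivalent reduced equations for any corank~\cite{JS}. H\"ormander's theorem on generating families~\cite{hormander,AGV} (see also~\cite{offen}) covers all singularities whose critical modes are nonzero at the terminals. Recent work also bounds the domain on which a given reduction is valid~\cite{gupta}. These results do not say whether the terminal behavior determines the reduction when some critical mode is {\it hidden}, that is, zero at every terminal. Hidden modes are unavoidable once the critical modes outnumber the ungrounded terminals, and they occur robustly already in a three-node network with one parameter.

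The aim of this paper is to answer this question for {\it regular} models, whose internal equations have full rank with respect to potentials and parameters, that are also {\it finite}, meaning that the map to the terminal variables has finite multiplicity. The decisive property is {\it controllability}: a function of the solutions that stays locally constant when the parameters are frozen must be a function of the parameters. All three conditions are automatic in the setting of~\cite{FBS}. We prove that the reduced potential of any regular and finite model is that of a controllable one with the same terminal behavior, when the latter exists, plus a term independent of the terminal currents. For smooth, non-analytic models the identity holds up to a flat remainder, which cannot be avoided.

Several ideas are borrowed. Recovering a map from its image by normalization is a standard technique in singularity theory~\cite{GW}, and Zakalyukin's recovery of a Legendrian germ from its front (see~\cite{izumiya}) is a close relative of our problem. A front, however, records the critical value of the potential, whereas a terminal behavior records neither this value nor its derivatives with respect to the parameters. We recover them by the trace argument of differential algebra~\cite{rosenlicht}. Controllability as absence of autonomous elements comes from algebraic control theory~\cite{pommaret}, and its link with observability is familiar for Hamiltonian systems~\cite{vds}.

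The contributions are organized as follows. Section~II collects known facts on power series and generating families. Section~III defines models and their reduced potentials. Section~IV introduces the three conditions and gives a Laplacian test for controllability. Section~V proves the decomposition theorem, its converse for analytic models, and a minimality property. Section~VI shows that the conditions hold generically when every edge lies on a path between two terminals. Section~VII gives examples, including ones that delimit the theorem, and Section~VIII concludes.

\section{Preliminaries on power series and generating families}

\subsection{Rings of power series}
\label{sec:series}

All functions are germs at the origin, and variables written as subscripts denote partial derivatives. Two settings are treated together. In the {\it analytic setting}, functions are real analytic and $\cO_w$ is the ring of convergent real power series in $w$. In the {\it smooth setting}, functions are $C^\infty$, $\cO_w$ is the ring of formal real power series, and a function is replaced by its Taylor series when viewed in this ring. We write $\doteq$ for equality of Taylor series. In the analytic setting this is ordinary equality. Maximal ideals are denoted by $\fm$.

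We use the following standard facts~\cite{ruiz,matsumura} about quotients $Q,Q'$ of power series rings.

(F1) A local homomorphism $Q\to Q'$ is finite if and only if $Q'/\fm_QQ'$ is finite dimensional (Weierstrass). If $Q$ has Krull dimension $e$ and some elements generate a proper ideal of finite codimension, then $Q$ is a finite extension of $\cO_w$ for $e$ suitable real linear combinations $w$ of them. If $Q$ is moreover regular or a complete intersection, it is free over $\cO_w$.

(F2) If a domain $Q$ is a finite extension of $\cO_w$, each $\partial/\partial w_j$ extends uniquely to a derivation of $\Frac Q$. These derivations commute, preserve every field between $\Frac\cO_w$ and $\Frac Q$, and commute with the trace onto such a field. They map $Q$ into a finitely generated $Q$-module and hence, by Krull's intersection theorem, obey the chain rule for power series.

(F3) If $Q\to Q'$ is flat and local and $Q'$ is regular, then $Q$ is regular~\cite[Theorem~23.7]{matsumura}. A regular $Q$ is a power series ring and is integrally closed.

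\subsection{Generating families}

Let $\Sigma$ be a manifold germ of dimension $N$, $(q,\eta):\Sigma\to\R^N\times\R^N$ an immersion, and $\psi$ a function on $\Sigma$. Suppose that $q,\eta,\psi$ vanish at the base point and that $\dd\psi=\eta^\top\dd q$. A function $\Phi(x,q)$, $x\in\R^r$, {\it generates} $(q,\eta,\psi)$ if
\[
\Phi_x(0)=0,\quad \Phi_{xx}(0)=0,\quad \rank\Phi_{xq}(0)=r,
\]
and some diffeomorphism from $\{\Phi_x=0\}$ to $\Sigma$ identifies $(q,\Phi_q,\Phi)$ with $(q,\eta,\psi)$. The next lemma is classical~\cite{hormander,AGV}. We recall its proof because we also need it for formal series.

\begin{lemma}\label{lem:gen}
In each of the smooth, analytic, and formal categories, $(q,\eta,\psi)$ is generated by some $\Phi$, and $r=\dim\ker\dd q(0)$. If $\Phi'$ also generates it, then $\Phi'(X(x,q),q)=\Phi(x,q)$ for some $X$ with $X(0)=0$ and $X_x(0)$ invertible.
\end{lemma}
\begin{proof}
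After a linear change of $q$ and the dual change of $\eta$, we have $q=(q_1,q_2)$ and $\im\dd q(0)=\{q_1=0\}$. Since $\sum_i\dd\eta_i\wedge\dd q_i=0$, the form $\dd\eta_2$ vanishes on $\ker\dd q(0)$. Hence $(\eta_1,q_2)$ are coordinates on $\Sigma$. Write $\psi-\eta_1^\top q_1=\Psi(\eta_1,q_2)$. Then $\dd\Psi=-q_1^\top\dd\eta_1+\eta_2^\top\dd q_2$, so $\Phi=\Psi(x,q_2)+x^\top q_1$ generates $(q,\eta,\psi)$.

For any generating $\Phi$, the $x$-space is tangent to $\{\Phi_x=0\}$ at the origin and equals $\ker\dd q(0)$. The identification of the critical sets of $\Phi$ and $\Phi'$ therefore extends to a diffeomorphism $(x,q)\mapsto(X_0(x,q),q)$. After applying it, the critical sets coincide and $\Phi'-\Phi$ vanishes on them together with its differential. Thus $\Phi'-\Phi=\Phi_x^\top J\Phi_x$ for a matrix $J(x,q)$. Taylor's formula gives
\[
\Phi(x+\zeta,q)=\Phi+\Phi_x^\top\zeta+\zeta^\top H(x,\zeta,q)\zeta,\quad H(0)=0.
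\]
By the implicit function theorem, $Y+Y^\top H(x,Y\Phi_x,q)Y=J$ has a matrix solution $Y(x,q)$ with $Y(0)=J(0)$. Then $\Phi(x+Y\Phi_x,q)=\Phi'(x,q)$, and the $x$-derivative of $x+Y\Phi_x$ at the origin is the identity.
\end{proof}

\section{Signed nonlinear networks and their reduced potentials}

\subsection{Networks and models}

We use the framework of~\cite{kron,FBS}, but remove shift invariance by grounding one terminal. A network is a connected graph with $d+1\geq2$ terminals, $n_C$ central nodes, and a set $\mathcal E$ of $m$ edges. Let $n=d+n_C$ and let $D\in\R^{n\times m}$ be the incidence matrix without the row of the grounded terminal. The node potentials are $z=(z_B,z_C)\in\R^d\times\R^{n_C}$ and the edge voltages are $y=D^\top z$.

Edge $e$ carries the current $g_e(y_e,\alpha)=\partial G_e/\partial y_e$, where $\alpha\in\R^p$ is a vector of parameters. Monotonicity is not required, since every law is the parallel connection of an increasing and a decreasing one. With $K(z,\alpha)=\sum_eG_e(y_e,\alpha)$ and terminal currents $u\in\R^d$, Kirchhoff's laws read
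\begin{equation}\label{eq:net}
K_{z_B}(z,\alpha)=u,\qquad K_{z_C}(z,\alpha)=0.
\end{equation}
A solution of~\eqref{eq:net} is an {\it operating point}. We move the point under study to the origin and subtract an affine function from $K$, so that $K(0)=0$ and $\dd K(0)=0$.

A {\it model} is any germ $K(z_B,z_C,\alpha)$ with these two properties, whether or not it is a sum over edges. In particular, a Kron-reduced potential is a model with $n_C=0$. Two models under comparison have the same $d$ and $p$ but possibly different $n_C$. Objects attached to the second one carry a prime.

The (grounded) Laplacian is $L=K_{zz}$, with blocks $L_{BB},L_{BC},L_{CB},L_{CC}$. The {\it corank} is $r=\dim\ker L(0)$. The {\it solution set}, its ring of functions, and the {\it terminal map} on it are
\begin{gather*}
S=\{K_{z_C}=0\},\qquad R=\cO_{z,\alpha}/(K_{z_C}),\\
\tau=(z_B,u,\alpha),\qquad u=K_{z_B}.
\end{gather*}
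On $S$ we also use $\psi=K-u^\top z_B$ and $\beta=K_\alpha$. They satisfy the reciprocity relation
\begin{equation}\label{eq:recip}
\dd\psi=-z_B^\top\dd u+\beta^\top\dd\alpha.
\end{equation}

\subsection{The reduced potential}

Let the columns of $V$ be a basis of $\ker L(0)$ and let $\mathcal W$ be a complement of this kernel. The quadratic form $L(0)$ is nondegenerate on $\mathcal W$. Hence $K-u^\top z_B$ has a unique critical point near the origin on the affine space $Vx+\mathcal W$. Its value there is the {\it reduced potential} $\varphi(x,u,\alpha)$, and
\[
f(x,u,\alpha)=\varphi_x(x,u,\alpha)
\]
is the Lyapunov-Schmidt reduction of~\eqref{eq:net}. We have $\varphi_{xx}(0)=0$. The reduction identifies $S$ with $\{f=0\}$ and $R$ with $\cO_{x,u,\alpha}/(f)$, and under this identification
\begin{equation}\label{eq:phi}
\varphi=\psi,\qquad\varphi_u=-z_B,\qquad\varphi_\alpha=\beta.
\end{equation}

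Two reduced potentials are {\it equivalent} if
\begin{equation}\label{eq:equiv}
\varphi'(X(x,u,\alpha),u,\alpha)\doteq\varphi(x,u,\alpha)+\chi(\alpha)
\end{equation}
with $X(0)=0$ and $X_x(0)$ invertible. Differentiation gives $f\doteq X_x^\top f'(X,u,\alpha)$. Inputs and parameters are not transformed.

\section{Hidden modes and controllable models}

\subsection{Regular and finite models}

A {\it hidden mode} is a vector $0\neq v\in\ker L(0)$ with $v_B=0$. By symmetry of $L$, there is none exactly when $[\,L_{CB}\ L_{CC}\,]$ has rank $n_C$ at the origin. Hidden modes exist whenever $r>d$, and they force $\det L_{CC}(0)=0$.

A model is {\it regular} if the Jacobian of $K_{z_C}$ with respect to $(z,\alpha)$ has rank $n_C$ at the origin. Equivalently, $v^\top K_{z\alpha}(0)\neq0$ for every hidden mode $v$, or again $f$ is a submersion. Then $S$ is a manifold and $R$ is a power series ring in $d+p$ variables. By~\eqref{eq:phi}, the map $(\tau,\beta)$ is an immersion of $S$ and $\varphi$ generates $\bigl((u,\alpha),(-z_B,\beta),\psi\bigr)$. By Lemma~\ref{lem:gen}, different choices of $V$ and $\mathcal W$ give equivalent reduced potentials.

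A model is {\it finite} if $R/(z_B,u,\alpha)$ is finite dimensional. This holds in particular when the {\it multiplicity}
\[
\mu=\dim_\R R/(u,\alpha)=\dim_\R\cO_x/(f(x,0,0))
\]
is finite. For a finite model, all monomials of some degree $k$ in $s=(z,\alpha)$ lie in the ideal $(K_{z_C},\tau)$, and so
\begin{equation}\label{eq:loj}
|s|^k\leq C|\tau(s)|\quad\text{for $s\in S$ near $0$.}
\end{equation}
Consequently, the images under $\tau$ of all small neighborhoods of $0$ in $S$ have the same germ $\mathcal B$ at the origin. This germ of a set is the {\it terminal behavior}.

Let $I$ be the kernel of the homomorphism $\cO_{z_B,u,\alpha}\to R$ given by $\tau$, and let $T\subset R$ be its image. Put
\[
A=\cO_\alpha,\qquad \Bbbk=\Frac A,
\]
and, for a regular model, $M=\Frac R$.

\begin{lemma}\label{lem:coord}
For a regular and finite model, $R=T[\beta]$. Moreover, there are $d$ linear forms $w$ in $(z_B,u)$ such that $R$ is a finite free extension of $\cO_{w,\alpha}$.
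\end{lemma}
\begin{proof}
By (F1), $R$ is finite over $T$. Since $(\tau,\beta)$ generates $\fm_R$, Nakayama's lemma gives $R=T[\beta]$.

Let $\fp\supset(\alpha)$ be a prime of $R$ and let $e=\dim R/\fp$. By (F1), $R/\fp$ is a finite extension of the power series ring in $e$ linear forms in $(z_B,u)$. Let $\partial_1,\ldots,\partial_e$ be the corresponding derivations. Relation~\eqref{eq:recip} gives $\partial_j\psi=-z_B^\top\partial_ju$, and commutation gives
\[
(\partial_iz_B)^\top\partial_ju=(\partial_jz_B)^\top\partial_iu.
\]
The $e$ vectors $(\partial_jz_B,\partial_ju)$ are independent, as one sees by applying the $e$ linear forms. They span an isotropic subspace of a symplectic space of dimension $2d$, so $e\leq d$. Since $\dim R=d+p$, it follows that $\dim R/(\alpha)=d$. Now apply (F1), first to $R/(\alpha)$ and then to $R$.
\end{proof}

From now on $\partial_j=\partial/\partial w_j$ and $\partial/\partial\alpha_l$ denote the derivations of $M$ given by (F2). They are dual to the basis $\dd w,\dd\alpha$ of one-forms with coefficients in $M$.

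\subsection{Controllability}

Consider a regular and finite model. An element $h\in R$ is {\it autonomous} if
\[
\dd h\wedge\dd\alpha_1\wedge\cdots\wedge\dd\alpha_p=0,
\]
that is, if $\partial_jh=0$ for all $j$. Such a variable cannot be moved from the terminals while the parameters are fixed. The model is {\it controllable} if every autonomous element belongs to $A$.

\begin{lemma}\label{lem:auto}
An element of $R$ is autonomous if and only if it is integral over $A$. Furthermore, $R\cap\Bbbk=A$. If the model is controllable, then $\Bbbk$ is algebraically closed in $M$.
\end{lemma}
\begin{proof}
The monic minimal polynomial of $h\in R$ over $\Frac\cO_{w,\alpha}$ has coefficients in $\cO_{w,\alpha}$. If $\partial_jh=0$, applying $\partial_j$ to this equation gives one of lower degree. Hence the coefficients do not depend on $w$, and $h$ is integral over $A$. Conversely, each $\partial_j$ kills $\Bbbk$ and therefore every element algebraic over $\Bbbk$. An element of $R\cap\Bbbk$ is thus integral over $A$ and lies in $A$.

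Finally, if $h\in M$ is algebraic over $\Bbbk$, then $ah$ is integral over $A$ for some $0\neq a\in A$. So $ah$ lies in $R$ and is autonomous. Controllability gives $ah\in A$.
\end{proof}

\begin{lemma}\label{lem:test}
A regular and finite model is controllable if some $n_C\times n_C$ minor of $[\,L_{CB}\ L_{CC}\,]$ is not nilpotent in $R/(\alpha)$. In particular, it is controllable if $\det L$ is not nilpotent in $R/(\alpha)$.
\end{lemma}
\begin{proof}
Let $\widehat R$ be the complexified completion of $R$. By faithful flatness, the minor is not nilpotent in $\widehat R/(\alpha)$. Choose a minimal prime $\fp$ over $(\alpha)$ that does not contain it. Modulo $\fp$, the Jacobian of $(K_{z_C},\alpha)$ has rank $n_C+p$, so the forms $\dd\alpha_l$ on $S$ are independent modulo $\fp$. The $\alpha_l$ are therefore independent in $\fp\widehat R_\fp/\fp^2\widehat R_\fp$. As $\fp$ has height at most $p$, they are a regular system of parameters of the regular local ring $\widehat R_\fp$.

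By Cohen's structure theorem~\cite[\S28]{matsumura}, the completion of $\widehat R_\fp$ is $F[[\alpha]]$ for a field $F\supset\C$. We obtain inclusions
\[
\C[[\alpha]]\subset\widehat R\subset F[[\alpha]]
\]
whose composite is the natural one. Let $h\in R$ be autonomous. Any $\C$-derivation of $F$ acts on $F[[\alpha]]$ coefficientwise. It kills $A$, and hence kills $h$, which is algebraic over $\Bbbk$ by Lemma~\ref{lem:auto}. An element of $F$ killed by all $\C$-derivations is algebraic over $\C$, so it lies in $\C$. Thus $h\in\C[[\alpha]]$.

A basis of $R$ over $\cO_{w,\alpha}$ that contains $1$ is also a basis of $\widehat R$ over $\C[[w,\alpha]]$. Therefore $h\in\cO_{w,\alpha}\cap\C[[\alpha]]=A$. The last assertion follows by expanding $\det L$ along its last $n_C$ rows.
\end{proof}

\begin{remark}[Meaning of the test]
In the analytic setting, the Nullstellensatz turns the hypothesis of Lemma~\ref{lem:test} into the following: arbitrarily close to the origin there is a real or complex operating point with $\alpha=0$ and no hidden mode. One branch of such points is enough.
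\end{remark}

\section{Lyapunov-Schmidt reduction of terminal behaviors with hidden modes}

\subsection{Recovering the solution set from the terminals}

We first pass from real sets to ideals.

\begin{lemma}\label{lem:ideal}
Let $K$ be regular and finite and let $K'$ be finite. If $\mathcal B\subset\mathcal B'$, then $I'\subset I$.
\end{lemma}
\begin{proof}
Let $H$ be a function whose Taylor series lies in $I'$. (In the smooth setting every series arises in this way, by Borel's lemma.) Then $H(\tau'(s'))=O(|s'|^l)$ on $S'$ for every $l$. For $s\in S$ near $0$ there is a small $s'\in S'$ with $\tau'(s')=\tau(s)$. By~\eqref{eq:loj} for $K'$, we have $|s'|^k\leq C|\tau(s)|=O(|s|)$. Hence $H\circ\tau$ is flat at the origin of the manifold $S$, so it is zero in $R$.
\end{proof}

The next lemma is the point at which reciprocity turns controllability into observability. It says that every internal variable is a ratio of functions of the terminal variables.

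\begin{lemma}\label{lem:normal}
If a model is regular, finite, and controllable, then $\Frac T=M$. Hence $R$ is the integral closure of $T$ in its field of fractions.
\end{lemma}
\begin{proof}
Let $M_0=\Frac T$. This field contains $\cO_{w,\alpha}$, so all the derivations preserve it. By~\eqref{eq:recip}, $\partial_j\psi=-z_B^\top\partial_ju\in M_0$. Let $\bar\psi\in M_0$ be the trace of $\psi$ divided by $[M:M_0]$. By (F2), $\partial_j\bar\psi=\partial_j\psi$.

The element $\bar\psi$ is integral over $T$ and so lies in $R$. Thus $\psi-\bar\psi$ is autonomous and belongs to $A$. It follows that $\psi\in M_0$, and then
\[
\beta_l=\frac{\partial\psi}{\partial\alpha_l}+z_B^\top\frac{\partial u}{\partial\alpha_l}\in M_0.
\]
Since $R=T[\beta]$, we get $M=M_0$. Finally, $R$ is finite over $T$ and integrally closed.
\end{proof}

\subsection{Decomposition and uniqueness of the reduced potential}

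\begin{theorem}\label{thm:main}
Let $K$ be a regular and finite model of any corank $r$.\\[0.1cm]
\indent 1) Suppose that $K$ is controllable. Let $K'$ be any regular and finite model with the same terminal behavior. Then $r'\geq r$ and
\begin{equation}\label{eq:main}
\varphi'(X(x,\xi,u,\alpha),u,\alpha)\doteq\varphi(x,u,\alpha)+\chi(\xi,\alpha)
\end{equation}
for some $X$ and $\chi$, where $\xi\in\R^{r'-r}$, $X(0)=0$, and the derivative of $X$ with respect to $(x,\xi)$ is invertible.\\[0.1cm]
\indent 2) In the situation of 1), the following are equivalent: $K'$ is controllable; $r'=r$; $\varphi'$ is equivalent to $\varphi$.\\[0.1cm]
\indent 3) In the analytic setting, suppose that $K$ is not controllable. Then some regular and finite model has the same terminal behavior and corank as $K$, but an inequivalent reduced potential.
\end{theorem}
\begin{proof}
1) By Lemma~\ref{lem:ideal}, $I=I'$, so we may identify $T$ with $T'$ and use the same forms $w$ for both models. The ring $R'$ is integrally closed and contains $T$. Lemma~\ref{lem:normal} therefore gives a finite local inclusion $R\subset R'$. In $R'$ define
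\[
c=\psi'-\psi,\qquad\gamma=\beta'-\beta.
\]
Subtracting the two relations~\eqref{eq:recip} yields
\begin{equation}\label{eq:dc}
\dd c=\gamma^\top\dd\alpha.
\end{equation}
Thus $\partial_jc=0$ and $\gamma_l=\partial c/\partial\alpha_l$, and so $\partial_j\gamma_l=0$. By Lemma~\ref{lem:auto} for $K'$, the ring
\[
P=A[c,\gamma]\subset R'
\]
is finite over $A$. Since $c$ and $\gamma$ vanish at the origin, Weierstrass division shows that $P$ consists of all power series in $\alpha,c,\gamma$. In particular, $P$ is local and these elements generate $\fm_P$.

We claim that multiplication is an isomorphism
\begin{equation}\label{eq:tensor}
R\otimes_AP\;\cong\;R'.
\end{equation}
It is onto because $R'=T[\beta']$ and $\beta'=\beta+\gamma$. By Lemma~\ref{lem:coord}, $R$ is flat over $A$, so $R\otimes_AP$ embeds in $M\otimes_\Bbbk\Frac P$. By Lemma~\ref{lem:auto}, $\Bbbk$ is algebraically closed in $M$. The minimal polynomial of a primitive element of $\Frac P$ over $\Bbbk$ then remains irreducible over $M$, because the coefficients of a monic factor are algebraic over $\Bbbk$. Hence $M\otimes_\Bbbk\Frac P$ is a field, and its map to $M'$ is injective. This proves~\eqref{eq:tensor}.

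By~\eqref{eq:tensor}, $R'$ is flat over $P$. By (F3), $P$ is a power series ring, in $p$ variables since it is finite over $A$. The derivations $\partial/\partial\alpha_l$ of $M'$ restrict to those of $\Frac P$, by uniqueness of extension. So~\eqref{eq:dc} also holds in $P$, and it shows that $c\in\fm_P^2$. Therefore $(\alpha,\gamma)$ generates $\fm_P$, that is, it is an immersion. By Lemma~\ref{lem:gen}, some $\chi(\xi,\alpha)$ generates $(\alpha,\gamma,c)$.

Put $\Phi=\varphi(x,u,\alpha)+\chi(\xi,\alpha)$. Its Hessian with respect to $(x,\xi)$ vanishes at the origin. Since $P$ is finite over $A$,
\[
\cO_{x,\xi,u,\alpha}/(\varphi_x,\chi_\xi)\cong R\otimes_AP\cong R'.
\]
This ring is regular of dimension $d+p$, so the components of $(\varphi_x,\chi_\xi)$ have independent differentials at the origin. In it we have
\[
\Phi=\psi+c=\psi',\quad\Phi_u=-z_B,\quad\Phi_\alpha=\beta+\gamma=\beta'.
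\]
Thus $\Phi$ and $\varphi'$ generate the same triple. Lemma~\ref{lem:gen} gives $r'=r+\dim\xi$ and~\eqref{eq:main}. In the smooth setting, Borel's lemma realizes the series $X$ and $\chi$ by smooth functions.

2) If $K'$ is controllable, then $P=A$, so there is no variable $\xi$ and $r'=r$. If $r'=r$, then~\eqref{eq:main} is~\eqref{eq:equiv}. An equivalence induces an isomorphism $R'\cong R$ that fixes $\alpha$, and so it carries controllability from $K$ to $K'$.

3) Let $h\in R\setminus A$ be autonomous. The derivatives $\partial h/\partial\alpha_l$ lie in $\Bbbk(h)$, so they are algebraic over $\Bbbk$. Choose $0\neq a\in\fm_A$ such that all $a\,\partial h/\partial\alpha_l$ are integral over $A$ and hence lie in $R$. Then $c=a^3h$ satisfies~\eqref{eq:dc} with $\gamma_l\in\fm_R^2$. Also $c\notin A$, because $R\cap\Bbbk=A$.

For $t\in\R$, apply Lemma~\ref{lem:gen} on $S$ to the triple
\begin{equation}\label{eq:twist}
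\bigl((z_B,\alpha),\ (u,\beta+t\gamma),\ K+tc\bigr).
\end{equation}
Regard the generating function as a model $K^t$ whose central potentials are the variables $x$ of that lemma. This model is regular, with solution set $S$ and terminal map $\tau$. Hence it is finite and has the same terminal behavior as $K$. It also has the same corank, which is the dimension of the kernel of $\dd(u,\alpha)$ on $T_0S$.

If its reduced potential is equivalent to $\varphi$, then by~\eqref{eq:phi} there is an automorphism $\sigma$ of $R$ that fixes $T$ and satisfies $\sigma(\psi+tc)-\psi\in A$. Only finitely many automorphisms fix $T$, since $M$ is finite over $\Frac T$. If one of them served for two values of $t$, we would get $\sigma(c)\in A$ and so $c\in A$. Therefore $K^t$ has the required property for all but finitely many $t$.
\end{proof}

Identity~\eqref{eq:main} is a Kalman-type decomposition of a network singularity. The reduced equations of $K'$ split into $f(x,u,\alpha)=0$, which is fixed by the terminal behavior, and $\chi_\xi(\xi,\alpha)=0$, which the terminals neither drive nor see.

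\begin{corollary}\label{cor:strong}
Let $K,K'$ be regular, finite, and controllable, with the same terminal behavior. Let $(u(\lambda),\alpha(\lambda))$ be a smooth path through the origin. In the smooth setting, assume also that the bifurcation problem $f(x,u(\lambda),\alpha(\lambda))$ is finitely determined for strong equivalence. Then, for suitably oriented kernel bases, $f$ and $f'$ define strongly equivalent bifurcation problems along the path.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $f\doteq X_x^\top f'(X,u,\alpha)$. Changing the sign of a column of $V$ if necessary, we have $\det X_x>0$. This is a strong equivalence in the analytic setting. In the smooth setting, finite determinacy removes the flat remainder.
\end{proof}

\begin{remark}[Models without hidden modes]
Without hidden modes, a model is regular, $\tau$ is an immersion, and one of the minors in Lemma~\ref{lem:test} is a unit. All three conditions therefore hold. In this classical case~\eqref{eq:equiv} is exact for smooth models too. Indeed, $\tau$ and $\tau'$ identify $S$ with $S'$, and $\alpha$ is a submersion on $S$. Then~\eqref{eq:dc} gives $c=\chi(\alpha)$, and the smooth version of Lemma~\ref{lem:gen} applies. The strong equivalence of~\cite{FBS} is the case in which $r=1$, $\det L_{CC}(0)\neq0$, and $K'$ is the Kron reduction of $K$.
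\end{remark}

\subsection{Minimality among all models}

The next result compares $K$ with models that need not be regular.

\begin{corollary}\label{cor:min}
Let $K$ be regular, finite, and controllable. Let $K'$ be any model with $\mu'<\infty$ and $\mathcal B\subset\mathcal B'$. Then $\mu\leq\mu'$. If $\mu=\mu'$, then $K'$ is regular and $\varphi'$ is equivalent to $\varphi$.
\end{corollary}
\begin{proof}
The ring $R'$ is a complete intersection of dimension $d+p$, so it is free of rank $\mu'$ over $\cO_{u,\alpha}$. By Lemma~\ref{lem:ideal}, $T$ is a quotient of $T'\subset R'$. Hence $T$ and $R$ are finite over $\cO_{u,\alpha}$, and both have rank $\mu$ by Lemma~\ref{lem:normal}. This gives $\mu\leq\rank T'\leq\mu'$.

Suppose that $\mu=\mu'$. The kernel of $T'\to T$ is then a torsion submodule of a free module, so $T'=T$. Also $R'/T$ is torsion, so $R'\subset\Frac T$, and by integrality $R'\subset R$. Now~\eqref{eq:dc} holds in $R$, and controllability gives $c\in A$. Then $\beta=\beta'-c_\alpha\in R'$, so $R'=R$. Thus $K'$ is regular, and Lemma~\ref{lem:gen} applies to $\varphi'$ and $\varphi+c$.
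\end{proof}

\section{Generic networks on a given graph}

In this section we assume that
\begin{quote}
(G) every edge lies on a simple path joining two distinct terminals.
\end{quote}
For example, (G) holds for every $2$-connected graph without loops and any choice of at least two terminals. We probe the network along the single current direction $b=(\mathbf 1_d,0)\in\R^n$.

\subsection{A test along one input direction}

\begin{lemma}\label{lem:line}
Suppose that a model is regular and that the ideal
\[
\fa=\bigl(K_z(z,0)-tb,\ \det L(z,0)\bigr)\subset\cO_{z,t}
\]
has finite codimension. Then $\mu<\infty$ and the model is finite and controllable.
\end{lemma}
\begin{proof}
If $\mu=\infty$, some nonmaximal prime $\fp\subset\cO_z$ contains the components of $K_z(z,0)$. A derivation $\partial$ of $\Frac(\cO_z/\fp)$ as in (F2) gives $L\,\partial z=0$ with $\partial z\neq0$. Then $\det L\in\fp$ and $\fa\subset(\fp,t)$, a contradiction.

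The ring $Q=\cO_{z,t}/(K_z(z,0)-tb)$ is defined by $n$ equations in $n+1$ variables, so it has positive dimension. Since $Q/(\det L)$ is finite dimensional, $\det L$ is not nilpotent in $Q$. There is a natural homomorphism $R/(\alpha)\to Q$, so Lemma~\ref{lem:test} applies.
\end{proof}

\subsection{Networks with polynomial conductances}

For polynomial laws, generic leading coefficients suffice for this test. The proof examines leading terms at infinity, as in Bernshtein's work on polynomial systems~\cite{bernshtein}.

\begin{lemma}\label{lem:poly}
Assume (G) and fix degrees $\delta_e\geq1$. For almost every $a\in\R^m$ the following holds. For all polynomials $g_e$ of degree $\delta_e$ with leading coefficient $a_e$, the set
\[
\Gamma=\{(z,t)\in\C^{n+1}:Dg(D^\top z)=tb,\ \det L(z)=0\}
\]
is finite.
\end{lemma}
\begin{proof}
For a subspace $\mathcal V\subset\C^U$ and positive integer weights $\nu$, let $\mathcal V^\nu$ be the limit of $\diag(s^{\nu_e})\mathcal V$ in the Grassmannian as $s\to0$. It has the same dimension as $\mathcal V$. It is invariant under all $\diag(s^{\nu_e})$, and hence under the invertible matrix $\diag(\nu_e)$.

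For $\emptyset\neq U\subset\mathcal E$ and $Z=\mathcal E\setminus U$, define subspaces of $\C^U$ by
\begin{align*}
\mathcal Y_U&=\{y\in\im D^\top:y_Z=0\},\\
\mathcal I_U&=\{i:Di\in\C b,\ i_Z=0\}.
\end{align*}
Let $D_U,D_Z$ be the corresponding column submatrices. Put $\ell=\dim(\im D_U\cap\im D_Z)$, and let $\epsilon=1$ if $b\in\im D_U$ and $\epsilon=0$ otherwise. Then
\begin{align}
\dim\mathcal Y_U+\dim\mathcal I_U
&=n-\rank D_Z+|U|-\rank D_U+\epsilon\nonumber\\
&=|U|+\epsilon-\ell.\label{eq:count}
\end{align}

For positive integer weights $\omega$ on $U$, write $\delta\omega=(\delta_e\omega_e)$. Consider the map
\[
\Theta(y,i)=(i_e/y_e^{\delta_e})_{e\in U}
\]
on the open part of $\mathcal Y_U^\omega\times\mathcal I_U^{\delta\omega}$ where all $y_e\neq0$. For $U=\mathcal E$, consider also its restriction to $\mathcal Y_{\mathcal E}^\omega\times(\ker D)^{\delta\omega}$. These are countably many rational maps, and the critical values of each lie in a proper algebraic subset. So for almost every real $a$, all $a_e$ are nonzero and $a_U$ is a regular value of each of these maps. Fix such an $a$.

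Suppose that $\Gamma$ is infinite. It then contains an algebraic curve, and hence a Laurent arc $(z(s),t(s))$ with a pole at $s=0$. Since $t$ is a polynomial in $z$, the vector $z$ has a pole. Let $y=D^\top z$ and $i=g(y)$. Let $U\neq\emptyset$ be the set of edges on which $y_e$ has a pole, and let $\omega_e$ be its order. On $U$, the current $i_e$ has a pole of order $\delta_e\omega_e$, and the leading coefficients satisfy $\bar\imath_e=a_e\bar y_e^{\delta_e}$.

On $Z$ both $y$ and $i$ are bounded, so they stay within bounded distance of $\mathcal Y_U$ and $\mathcal I_U$. Therefore $(\bar y,\bar\imath)\in\mathcal Y_U^\omega\times\mathcal I_U^{\delta\omega}$ and $\Theta(\bar y,\bar\imath)=a_U$. By~\eqref{eq:count}, the kernel of $\dd\Theta$ at this point has dimension $\epsilon-\ell$. It contains the nonzero vector
\[
\rho=\bigl((\omega_e\bar y_e),(\delta_e\omega_e\bar\imath_e)\bigr).
\]
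Hence $\epsilon=1$, $\ell=0$, and $\rho$ spans the kernel.

Since $\epsilon=1$, the entries of $b$ sum to zero on each component of the spanning subgraph $U$ that misses the grounded terminal. So all terminals lie in one component. Suppose that $Z$ contains an edge. By (G), it lies on a simple path between two terminals, and these are also joined by a path in $U$. The signed sum of the columns of $D_Z$ along the first path is nonzero and, by comparison with the second path, belongs to $\im D_U$. This contradicts $\ell=0$. Hence $U=\mathcal E$.

The space $\mathcal Y_{\mathcal E}^\omega\times(\ker D)^{\delta\omega}$ has dimension $m$. If it contained $(\bar y,\bar\imath)$, it would contain $\rho$, and $a$ would be a critical value of the restricted map. Thus
\begin{equation}\label{eq:notin}
\bar\imath\notin(\ker D)^{\delta\omega}.
\end{equation}

On the other hand, $\det L(z(s))\equiv0$, so $Lv=0$ for some nonzero Laurent vector $v(s)$. Put $\eta=D^\top v\neq0$ and $\iota_e=g_e'(y_e)\eta_e$, so that $D\iota=0$. After multiplying $v$ by a power of $s$, the vector $(\eta_e/y_e)$ has a finite limit $\kappa\neq0$. Then $\iota_e/i_e\to\delta_e\kappa_e$. It follows that
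\[
\bigl((\kappa_e\bar y_e),(\delta_e\kappa_e\bar\imath_e)\bigr)\in\mathcal Y_{\mathcal E}^\omega\times(\ker D)^{\delta\omega}.
\]
This vector is killed by $\dd\Theta$, so it is a nonzero multiple of $\rho$. Hence $\diag(\delta_e\omega_e)\bar\imath$ lies in $(\ker D)^{\delta\omega}$. By invariance so does $\bar\imath$, contradicting~\eqref{eq:notin}.
\end{proof}

Moving an operating point to the origin does not change the leading coefficients. So, for $a$ as in Lemma~\ref{lem:poly} and arbitrary lower-order coefficients, every regular operating point is finite and controllable.

\subsection{Networks with smooth conductances}

We now allow arbitrary laws, while any chosen set of edges may be kept linear. The passage from Lemma~\ref{lem:poly} to a generic statement uses Tougeron's infinite-codimension argument~\cite{tougeron}.

\begin{theorem}\label{thm:generic}
Assume (G), let $p\geq0$, and partition the edges as $\mathcal E=\mathcal E_0\cup\mathcal E_1$. For almost every choice of fixed linear conductances on $\mathcal E_0$ there is an integer $k$ with the following property. Let $g_e(y_e,\alpha)$, $e\in\mathcal E_1$, be any smooth or analytic laws on $\R\times\R^p$. Then, for almost all polynomials $\theta_e(y_e)$ of degree at most $k$, the network with laws $g_e+\theta_e$ on $\mathcal E_1$ is regular, finite, and controllable at every operating point. In particular, points 1) and 2) of Theorem~\ref{thm:main} apply at all of its singularities.
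\end{theorem}
\begin{proof}
We impose two conditions on the conductances $a_e$, $e\in\mathcal E_0$. First, for every $\delta\geq1$ they extend to a vector $a$ for which Lemma~\ref{lem:poly} holds with degree $1$ on $\mathcal E_0$ and degree $\delta$ on $\mathcal E_1$. By Fubini's theorem this is true almost everywhere. Second, the form $\sum_{e\in\mathcal E_0}a_e(D^\top v)_e^2$ is nondegenerate on $\{v:(D^\top v)_{\mathcal E_1}=0\}$. This is true almost everywhere, since the form is positive definite when all $a_e=1$.

{\it Regularity.} Consider the map $(z,\alpha,\theta)\mapsto K_{z_C}$. Let $v_C$ annihilate the image of its differential and put $v=(0,v_C)$. Varying the constant terms of $\theta$ gives $(D^\top v)_{\mathcal E_1}=0$, and varying $z$ gives $Lv=0$. The second condition forces $v=0$. So the map is a submersion. By Sard's theorem, all operating points are regular for almost every $\theta$.

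{\it Finiteness and controllability.} The ideal $\fa$ of Lemma~\ref{lem:line} depends only on the nonconstant Taylor coefficients, with respect to $y_e$, of the laws at the operating point. Let $J_k=\R^{k|\mathcal E_1|}$ be the space of the coefficients of degrees $1,\ldots,k$. They determine
\[
c_k=\dim_\R\cO_{z,t}/(\fa+\fm^k).
\]
The inequality $c_k\geq k$ is a rank condition and defines a real algebraic set $\Delta_k\subset J_k$. By Nakayama's lemma, the sequence $0=c_0\leq c_1\leq\cdots$ is constant from its first repetition on. Hence $c_k<k$ implies that $\fa$ has finite codimension and that $c_l<l$ for all $l\geq k$. Conversely, finite codimension implies $c_l<l$ for large $l$.

We show that the codimension of $\Delta_k$ tends to infinity, the empty set having infinite codimension. Take a point of an irreducible component $\Omega$ of $\Delta_k$. Extend it to polynomial laws of degree $k+1$ with leading coefficients given by the first condition. By Lemma~\ref{lem:poly} and the Nullstellensatz, the resulting ideal $\fa$ has finite codimension. So for large $l$, the irreducible preimage of $\Omega$ in $J_l$ is not contained in $\Delta_l$, and it meets $\Delta_l$ in a set of smaller dimension. Since $\Delta_l$ lies over $\Delta_k$, which has finitely many components, the codimension strictly increases.

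Fix $k$ such that $\Delta_k$ has codimension greater than $n+p$. The polynomials $\theta$ are a smooth function of $(z,\alpha)$ and of the Taylor coefficients of degrees $0,\ldots,k$ of $g+\theta$ at that point. Those $\theta$ for which some $(z,\alpha)$ gives a point of $\Delta_k$ thus form a smooth image of
\[
\R^{n+p}\times\R^{|\mathcal E_1|}\times\Delta_k.
\]
This is a finite union of manifolds of dimension less than $(k+1)|\mathcal E_1|$, so the image has measure zero. For every other $\theta$, Lemma~\ref{lem:line} applies at all regular operating points.
\end{proof}

\begin{remark}[The condition on the graph]
Condition (G) cannot simply be dropped. Attach a central node by a single edge with law $y^2-\alpha$. At the fold, $y$ is autonomous but is not a series in $\alpha$. This fold survives all small perturbations of the law.
\end{remark}

\section{Examples}

\subsection{A hidden pitchfork}

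Join two terminals by a unit resistor and by a path through one central node. Give the edges of the path, with voltages $z_C$ and $z_B-z_C$, the laws $y^2-\alpha/2$ and $y^2+\alpha/2$. With $x=z_C-z_B/2$,
\[
K=\tfrac12z_B^2+\tfrac1{12}z_B^3+z_Bx^2-\alpha x.
\]
The only critical mode is hidden, and $L_{CC}=2z_B$ vanishes at the origin, so Kron reduction is unavailable. The solution set has coordinates $(z_B,x)$, with
\[
\alpha=2z_Bx,\qquad u=z_B+\tfrac14z_B^2+x^2.
\]
The terminal behavior is the Whitney umbrella
\[
\alpha^2=4z_B^2\bigl(u-z_B-\tfrac14z_B^2\bigr),\qquad u\geq z_B+\tfrac14z_B^2.
\]
The model is regular and finite. It is controllable because $z_B$ is not nilpotent modulo $z_Bx$. The ratio promised by Lemma~\ref{lem:normal} is $x=\alpha/(2z_B)$. With $\mathcal W=\{x=0\}$,
\[
f=4x\bigl(\sqrt{1+u-x^2}-1\bigr)-\alpha.
\]
This is a pitchfork in $u$ with imperfection $\alpha$. For $\alpha=0$ its two outer branches have identical terminal data. Nevertheless, by Theorem~\ref{thm:main}, it is present in every regular and finite model of the umbrella.

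\subsection{Arbitrary corank with two terminals}

Connect $r$ edges in series between two terminals, with laws $g_j=y_j^2+\alpha_j$ for $j<r$ and $g_r=y_r^2$. At the origin $L=0$, so the corank is $r$ and there are $r-1$ independent hidden modes. The voltages are coordinates on $S$, with $u=y_r^2$ and $\alpha_j=y_r^2-y_j^2$. The model is regular and $\mu=2^r$. It is controllable, since $\det L=\prod_j2y_j$ does not vanish identically on the line $y_1=\cdots=y_r$.

The singularity persists under small perturbations, because the $2r-1$ equations $\partial g_j/\partial y_j=0$ and $g_j=g_r$ have an invertible Jacobian in $(y,\alpha)$. By Theorem~\ref{thm:main}, every regular and finite model of this two-terminal behavior has corank at least $r$. By Corollary~\ref{cor:min}, every model of it has multiplicity at least $2^r$.

\subsection{Regularity cannot be dropped}

Take $p=0$. Let $K$ be the series connection of the laws $y^2$ and $y^2/4$. Let $K'$ be the series connection of three edges with law $y^2$. Both have the terminal behavior
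\[
u\geq0,\qquad z_B\in\{\pm\sqrt u,\ \pm3\sqrt u\}.
\]
Both are finite and have $\det L\neq0$ at all operating points with $u\neq0$, but neither is regular. Their coranks are $2$ and $3$. An identity~\eqref{eq:main} would have $\chi_\xi(0)=\chi_{\xi\xi}(0)=0$. The operating points of $K'$ with $\xi=0$ and $u>0$ would then be singular, which they are not.

\subsection{The flat remainder cannot be dropped}

Return to the hidden pitchfork. Let $\vartheta(\alpha)$ be smooth, flat at $0$, and positive for $\alpha>0$. On $S$, set $(c,\gamma)=(\vartheta(\alpha),\vartheta'(\alpha))$ in the quadrant $z_B>0$, $x>0$, and $(c,\gamma)=0$ elsewhere. These functions are smooth and satisfy~\eqref{eq:dc}. The triple~\eqref{eq:twist} with $t=1$ gives a smooth model with the same $S$ and $\tau$, which is therefore regular, finite, and controllable.

An exact identity~\eqref{eq:equiv} would induce a diffeomorphism of $S$ preserving $\tau$. This must be the identity, since $\tau$ is injective where $z_B\neq0$. Then $c$ would be a function of $\alpha$. But $(z_B,x)$ and $(-z_B,-x)$ have the same $\alpha$ and, for $z_B,x>0$, different values of $c$.

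\section{Conclusions and perspectives}

For regular, finite, and controllable models, the Lyapunov-Schmidt reduction is an invariant of the terminal behavior, exactly in the analytic setting and to infinite order in the smooth one. No restriction on the corank and no Kron reduction is needed. On graphs satisfying (G), this covers every singularity of almost every network.

Some questions remain open. Finiteness makes the germ of the terminal behavior well defined, but we do not know whether a weaker condition would suffice. The models constructed in point 3) of Theorem~\ref{thm:main} and in Section~VII-D are general potentials, and we have not shown that they can be built from two-terminal edges. It would also be useful to know how stably the reduced potential can be computed from inexact terminal measurements.

\end{document}
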